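\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\sig}{\operatorname{sig}}

\begin{document}
\title{The Gain Cost of Nonlinear and Finite-time Consensus for
Multi-agent Networks with Unknown Lipschitz Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much additional gain is needed when the linear
coupling in a consensus algorithm is replaced by a nonlinear one. The
agents are scalar, share unknown Lipschitz dynamics, and follow a
leader over weighted directed graphs. Under switching, we show that the
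cost is unbounded for \emph{every} continuous, odd, nondecreasing,
sign-preserving coupling that is not linear. Specifically, for every
$K$ there are five graphs on seven agents, each having a directed
spanning tree, such that the linear algorithm converges under arbitrary
switching above a certain gain, while the nonlinear algorithm fails
under a periodic switching at $K$ times that gain. For couplings capable
of finite-time convergence, two graphs on four agents suffice. These
examples use fast switching and widely spread weights. Under a fixed
graph with $n\ge3$ agents, we consider a class of couplings that behave
like a power $\alpha\in(0,1)$ near zero and like the identity at
infinity, including those of Cao and Ren. We show that any gain above
$2^{(1-\alpha)(n-3)}$ times the linear threshold guarantees finite-time
consensus, and that this factor is the best possible.
\end{abstract}

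\section{Introduction}

Consensus algorithms allow networked agents to agree on a common state
by using only relative measurements. The linear algorithm is the best
understood, but it converges only asymptotically. Agreement in finite
time is usually obtained by passing the measurements through a function
with infinite slope at the origin. In~\cite{Cortes}, nonsmooth gradient
flows are used for this purpose. In~\cite{HHB} and~\cite{WX}, a
fractional power is applied to each relative state, and convergence is
proved for undirected or detail-balanced graphs. In~\cite{GG},
finite-time and fixed-time algorithms are studied under switching
directed graphs.

When the agents have unknown inherent dynamics, the coupling must also
be strong enough to overcome them. Sufficient conditions for linear
coupling are given in~\cite{YCC} for fixed directed graphs and
in~\cite{Yang} for switching graphs. In~\cite{CR}, Cao and Ren combine
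the two problems. They propose a coupling that is linear at large
distances and a fractional power at small ones, as well as a coupling
that is the sum of a linear term and a fractional power. Their design
principle is that the linear part takes care of the unknown dynamics,
while the fractional power provides finite-time convergence and does no
harm to the linear part. If this were true, even up to a constant
factor, every gain condition for the linear algorithm would immediately
improve to a finite-time result.

There is evidence for such a transfer in other settings. Without
inherent dynamics, large classes of nonlinear algorithms converge under
the same connectivity conditions as the linear one~\cite{LFM}. The
closest quantitative result that we know concerns the asynchronous
$\ell^p$ relaxation of~\cite{ANP}. It is shown in~\cite{Gan} that, for
$p\ge2$ and every connected undirected graph with $n$ vertices, its
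consensus time is at most $O_p(\log n)$ times that of the linear rule.
We know of no earlier sharp comparison of the required gains on directed
graphs.

This paper determines the limits of the transfer for scalar agents with
a leader. Our main result, Theorem~\ref{th:rigid}, is that under
directed switching the transfer fails by an unbounded factor for every
continuous, odd, nondecreasing, sign-preserving coupling other than a
linear one. Seven agents suffice, however close to linear the coupling
is. For finite-time couplings, four agents suffice
(Theorem~\ref{th:four}). In particular, adding a fractional power with
any positive coefficient can destroy consensus, no matter how large the
gain margin of the linear algorithm is. The examples have no uniform
bound on the weights or on the switching frequency. Under a fixed graph
with $n\ge3$ agents, the transfer does hold for the couplings
of~\cite{CR}, and its exact worst-case cost is $2^{(1-\alpha)(n-3)}$,
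where $\alpha$ is the fractional exponent (Theorem~\ref{th:fixed}).

The seven-agent construction uses a race between two decaying quantities
to amplify a small bias. This idea comes from the theory of
probabilistic automata; see~\cite{GO}. The additional step here is to
extract a bias at all large amplitudes from a nonlinearity that may be
present at only one scale, while ensuring that no switching signal can
exploit the race in the linear system.

Section~\ref{sec:pre} states the problem, and Section~\ref{sec:tool}
develops a tool for constructing examples.
Sections~\ref{sec:sw} and~\ref{sec:fix} treat switching and fixed
graphs, respectively. A numerical example is given in
Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes the paper.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notations}
We write $s^+=\max\{s,0\}$ and
$\sig(s)^\alpha=\operatorname{sgn}(s)|s|^\alpha$. Inequalities and
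absolute values of vectors and matrices are entrywise, and $\mathbf 1$
is the all-one vector. A \emph{coupling} is a continuous, odd,
nondecreasing function $f:\re\to\re$ with $f(s)>0$ for $s>0$. It is
\emph{linear} if $f(s)/s$ is constant.

\subsection{Graph Theory Notions}
The agents are labeled $0,\ldots,n-1$. A graph $\Gc$ is given by weights
$a_{ij}\ge0$, $i\ne j$, and agent $j$ is a neighbor of agent $i$ if
$a_{ij}>0$. Weights that are not listed are zero. Define
\[
(\Lc^f_{\Gc}x)_i=\sum_j a_{ij}f(x_i-x_j).
\]
For $f(s)=s$, this is the Laplacian $\Lc_{\Gc}$. We omit the graph when
it is clear, and use the same notation for a time-varying graph.

A graph \emph{has a leader} if agent $0$ has no neighbors and is the root
of a directed spanning tree. Let $\Mc$ be the Laplacian of such a graph
with row and column $0$ removed, and let $\lambda$ be the smallest real
part of its eigenvalues. Then $\Mc$ is a nonsingular M-matrix.
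Consequently, $\lambda>0$, the spectral radius of $\Mc^{-1}$ is
$1/\lambda$, and $(\Mc-\mu I)^{-1}\ge0$ for
$\mu<\lambda$~\cite[Ch.~6]{BP}.

A \emph{family} is a finite set of graphs, each having a leader. A
\emph{switching signal} is a piecewise constant choice of a graph, with
some positive dwell time.

\subsection{Problem Statement}
Consider the closed-loop system
\begin{equation}\label{eq:sys}
\dot r_i=\phi(t,r_i)-\beta\sum_j a_{ij}(t)f(r_i-r_j),
\end{equation}
where $r_i\in\re$ and $\beta>0$ is the gain. The unknown function $\phi$
is continuous and satisfies $|\phi(t,r)-\phi(t,r')|\le\gamma|r-r'|$ for
a known $\gamma>0$. Solutions exist for all $t\ge0$ because the coupling
never increases $\max_i|r_i|$. The \emph{linear algorithm} has $f(s)=s$.
The two algorithms of~\cite{CR} correspond to
\begin{align}
f(s)&=\operatorname{sgn}(s)\max\{|s|,|s|^\alpha\},\label{eq:f1}\\
f(s)&=s+b\sig(s)^\alpha,\label{eq:f2}
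\end{align}
where $0<\alpha<1$ and $b>0$.

Given a coupling and a family, a gain is \emph{sufficient} if
$r_i(t)-r_0(t)\to0$ for all $i$, every such $\phi$, every switching
signal, and every initial state. We call a family a \emph{unit family}
if every solution under the linear algorithm satisfies
\[
r_i(t)-r_0(t)=O(e^{(\gamma-\beta)t})
\]
for all $i$, $\beta$, $\phi$, and switching signals. Thus, on a unit
family, every $\beta>\gamma$ is sufficient for the linear algorithm. The
problem is to find how large a sufficient gain for $f$ must be in
comparison with one for the linear algorithm.

\section{A Tool for Constructing Examples By Comparison}\label{sec:tool}

We call a continuous, piecewise $C^1$ function $x$ a \emph{lower
solution} if $\dot x\le\gamma|x|-\beta\Lc^fx$, and an \emph{upper
solution} if the reverse inequality holds. If $r$ solves~\eqref{eq:sys},
then $\tilde r=r-r_0\mathbf 1$ and $-\tilde r$ are lower solutions. If
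$\phi(t,r)=\gamma|r|$, then $r$ is itself an upper solution. We need the
following form of the classical comparison principle for cooperative
systems.

\begin{lemma}\label{lem:cmp}
For any switching among graphs and any $\gamma\ge0$, let $x$ be a lower
solution and $y$ an upper solution. Then $m(t)=\max_i(x_i-y_i)^+$
satisfies $m(t)\le e^{\gamma t}m(0)$.
\end{lemma}
\begin{IEEEproof}
If $x_i-y_i=m$, then $x_i-x_j\ge y_i-y_j$ for all $j$. Hence
$(\Lc^fx)_i\ge(\Lc^fy)_i$ and $\dot x_i-\dot y_i\le\gamma m$. Thus
$\dot m\le\gamma m$ almost everywhere.
\end{IEEEproof}

In particular, the flow of $\dot y=-\Lc^fy$ does not increase distances
in the maximum norm, and it preserves every cube $[0,D]^n$.

The next theorem removes the inherent dynamics from the problem. It
suffices to hold agents $0$ and $1$ fixed and to show that the nonlinear
coupling can keep a weighted pull on agent $1$ much smaller than the
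linear coupling can.

\begin{theorem}\label{th:tool}
Let $f$ be a coupling and $K>0$. Let $\Hc_1,\ldots,\Hc_m$ be graphs in
which agents $0$ and $1$ have no neighbors, and let
$c_2,\ldots,c_{n-1}\ge0$. Suppose that the following conditions hold.
\begin{itemize}
\item[1.] For every switching signal there is a continuous, piecewise
$C^1$ function $w(t)\in[0,1]^n$ with $w_0\equiv0$, $w_1\equiv1$,
$w_i(0)>0$ for $i\ge2$, and
\[
\dot w\ge-\Lc_{\Hc}w,\qquad \sum_{i\ge2}c_i(1-w_i)\ge1.
\]
\item[2.] For some $D,T>0$ and some switching signal on $[0,T]$, the
equation $\dot y=-\Lc^f_{\Hc}y$ has a solution in $[0,D]^n$ with
$y_0\equiv0$, $y_1\equiv D$, and $y_i(T)>y_i(0)$ for $i\ge2$, such that
the mean $\bar\ell$ over $[0,T]$ of
\[
\ell(t)=\sum_{i\ge2}c_if(D-y_i(t))
\]
is less than $D/K$.
\end{itemize}
Form $\Gc_k$ from $\Hc_k$ by multiplying all weights by $R$ and then, for
each $i\ge2$, adding $1$ to $a_{i0}$ and setting $a_{1i}=c_i$. For all
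large $R$, the graphs $\Gc_k$ form a unit family, and for every
$\beta\le K\gamma$ there are a periodic switching signal and an initial
state for which~\eqref{eq:sys} with $\phi=\gamma|r|$ does not reach
consensus.
\end{theorem}
\begin{IEEEproof}
Every agent $i\ge2$ has agent $0$ as a neighbor, and some $c_i$ is
positive by Condition~1. Hence each $\Gc_k$ has a leader.

\emph{Step 1: The linear algorithm.} Given a switching signal, rescale
its time by $\beta R$ and take $w$ from Condition~1. Set
$v(t)=Ce^{(\gamma-\beta)t}w(\beta Rt)$, where $C$ is so large that
$v(0)\ge|\tilde r(0)|$. Then
\begin{align*}
\dot v_i&\ge\gamma v_i-\beta v_i-\beta R(\Lc_{\Hc}v)_i,\quad i\ge2,\\
\dot v_1&=(\gamma-\beta)v_1\ge\gamma v_1-\beta\sum_{i\ge2}c_i(v_1-v_i).
\end{align*}
Thus $v$ is an upper solution for the graphs $\Gc_k$.
Lemma~\ref{lem:cmp} gives $|\tilde r|\le v$, so the family is a unit
family.

\emph{Step 2: The coupling $f$.} Let $M=\max\{f(D),\max_t\ell(t)\}$. On
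$[0,T]$, define $x_0=0$ and
\begin{align*}
x_1(t)&=D+\frac1R\int_0^t(\bar\ell-\ell(s))\,ds,\\
x_i(t)&=y_i(t)-Mt/R,\quad i\ge2.
\end{align*}
We claim that, for large $R$,
\begin{equation}\label{eq:low}
R\dot x\le|x|/K-\Lc^f_{\Gc}x,\qquad x(T)\ge x(0).
\end{equation}
We have $x_j\ge y_j-Mt/R$ for all $j$. For $i\ge2$, it follows that
$x_i-x_j\le y_i-y_j$, and also $f(x_i)\le M$. Hence
\[
R\dot x_i=-R(\Lc^f_{\Hc}y)_i-M\le-(\Lc^f_{\Gc}x)_i.
\]
For agent $1$, $R\dot x_1=\bar\ell-\ell$, whereas
$|x_1|/K-(\Lc^f_{\Gc}x)_1$ tends to $D/K-\ell$ uniformly as
$R\to\infty$, and $\bar\ell<D/K$. Finally, $x_1(T)=D$, and
$x_i(T)\to y_i(T)>x_i(0)$ for $i\ge2$. This proves~\eqref{eq:low}.

If $\beta\le K\gamma$, then $x(\beta Rt)$ is a lower solution on
$[0,T/(\beta R)]$. Repeat the rescaled signal periodically and let
$r(0)=x(0)$. By Lemma~\ref{lem:cmp} and induction, $r\ge x(0)$ at the
end of every period. At these times $r_1\ge D$, while $r_0\equiv0$.
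\end{IEEEproof}

\section{The Gain Cost Under a Directed Switching Interaction Graph}
\label{sec:sw}

We now state the main result.

\begin{theorem}\label{th:rigid}
Let $f$ be any coupling that is not linear, and let $K>0$. There is a
unit family of five graphs on seven agents for which no gain
$\beta\le K\gamma$ is sufficient for $f$. For each such gain, consensus
fails with $\phi=\gamma|r|$ and a periodic switching signal.
\end{theorem}
\begin{IEEEproof}
Since $f$ is not linear, there are $p,q>0$ with $f(p)/p>f(q)/q$. Define
\[
\xi=p+q,\qquad \kappa=q/\xi,\qquad \rho=2f(3\xi)/f(\xi).
\]
The function
\[
g(s)=\kappa f(\xi-s)-(1-\kappa)f(s)
\]
is continuous and nonincreasing, and $g(q)=[qf(p)-pf(q)]/\xi>0$. We can
therefore fix $h$ such that
\begin{equation}\label{eq:h}
q<h<\xi,\qquad g>0\ \text{on }[0,h].
\end{equation}
This is the only place where nonlinearity is used.

We apply Theorem~\ref{th:tool} with $c_2=1+\rho$, all other $c_i=0$, and
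the graphs
\begin{align*}
\Hc_1&:\ a_{31}=a_{40}=a_{50}=a_{60}=1,\\
\Hc_2&:\ a_{32}=\kappa,\quad a_{52}=1,\\
\Hc_3&:\ a_{64}=1-\kappa,\quad a_{65}=\kappa,\\
\Hc_4&:\ a_{46}=a_{56}=1,\\
\Hc_5&:\ a_{23}=\rho,\quad a_{26}=1.
\end{align*}
The graph $\Hc_1$ sends agent $3$ to the top and the group $\{4,5,6\}$ to
the bottom. Under $\Hc_2,\Hc_3,\Hc_4$, they race toward agent $2$ from
opposite sides. Under $\Hc_5$, agent $2$ weighs their remaining
distances.

\emph{Step 1: Verify Condition 1.} Let $\eta_4(0)=\eta_5(0)=0$ and
$\eta_6=(1-\kappa)\eta_4+\kappa\eta_5$. For $i=4,5$, let
$\dot\eta_i=1-\eta_i$ under $\Hc_1$ and $\dot\eta_i=\eta_6-\eta_i$ under
$\Hc_4$. Under $\Hc_2$, let $\dot\eta_4=0$ and $\dot\eta_5=-\eta_5$.
Under $\Hc_3$ and $\Hc_5$, keep both constant. Each rule preserves
$0\le\eta_5\le\eta_4\le1$, and hence $\eta_5\le\eta_6$. With
$\theta=\rho/(1+\rho)$, define $w_0=0$, $w_1=1$, and
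\begin{gather*}
w_2=\theta,\qquad w_3=\theta+(1-\theta)\eta_6,\\
w_i=\theta(1-\eta_i),\quad i=4,5,6.
\end{gather*}
Then $w\in[0,1]^7$, $w_i(0)=\theta$ for $i\ge2$, and $c_2(1-w_2)=1$.
Under $\Hc_1$, $\Hc_3$, and $\Hc_4$, substitution gives
$\dot w=-\Lc_{\Hc}w$. The same is true under $\Hc_5$ because
\[
\rho(w_3-w_2)+(w_6-w_2)=[\rho(1-\theta)-\theta]\eta_6=0.
\]
Under $\Hc_2$, we have $\dot w_4=0$, $\dot w_5=w_2-w_5$,
$\dot w_6=\theta\kappa\eta_5\ge0$, and
\[
\dot w_3=-(1-\theta)\kappa\eta_5\ge-(1-\theta)\kappa\eta_6
=\kappa(w_2-w_3).
\]
Thus Condition~1 holds.

\emph{Step 2: Choose the initial state.} For $s>0$ and $Y>3\xi$, define
\[
U(s)=\int_\xi^s\frac{d\tau}{f(\tau)},\qquad S=Y+K(1+\rho)f(Y).
\]
Since $f$ is nondecreasing, $0\le U(S)-U(Y)\le K(1+\rho)$. If $U$ is
unbounded at infinity, this gives $U(S)/U(Y)\to1$ as $Y\to\infty$.
Otherwise, $U(S)$ and $U(Y)$ have the same positive limit, and the ratio
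again tends to $1$. By~\eqref{eq:h}, we can fix $Y$ with
\begin{equation}\label{eq:U}
qU(S)<hU(Y).
\end{equation}
Let $D=S+Y$ and $y(0)=(0,D,S,0,0,0,0)$. Note that $y_2=S$ until $\Hc_5$
is used.

\emph{Step 3: Run the race.} For the moment, allow $\Hc_1$ and $\Hc_4$ to
be applied for infinite time, meaning that the state is replaced by its
limit. First apply $\Hc_1$ in this way. Then $y_3=S+Y$ and
$y_4=y_5=y_6=0$.

Let $B_j=S-jh$, and let $N$ be the first index with $B_N\le3\xi$. Then
$B_N>2\xi$. For $j=0,\ldots,N-1$, round $j$ starts with
$y_4=y_5=y_6=S-B_j$ and has three stages.
\begin{itemize}
\item[(i)] Apply $\Hc_2$ until agent $5$ has moved up by $\xi$. This
takes time $\tau_j=U(B_j)-U(B_j-\xi)$.
\item[(ii)] Apply $\Hc_3$ until agent $6$ has moved up by $h$. Its
displacement $s$ obeys $\dot s=g(s)$, so this takes finite time
by~\eqref{eq:h}.
\item[(iii)] Apply $\Hc_4$ for infinite time. Then
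$y_4=y_5=y_6=S-B_{j+1}$.
\end{itemize}
Monotonicity of $f$ gives
\[
\tau_j\le\frac{\xi}{f(B_j-\xi)}
\le\frac{\xi}{h}\,[U(B_j-\xi)-U(B_{j+1}-\xi)].
\]
Summing and using $B_N-\xi>\xi$ and~\eqref{eq:U}, we obtain
\[
\kappa\sum_{j<N}\tau_j\le\frac qh\,U(S)<U(Y).
\]
During the rounds, agent $3$ moves only in stage (i), where $U(y_3-S)$
decreases at rate $\kappa$. This quantity starts at $U(Y)$, so it stays
positive. That is, $y_3-S>\xi$. Since $B_N\le3\xi<S$ and
$\rho f(\xi)=2f(3\xi)$, the state after the last round satisfies
\begin{equation}\label{eq:win}
\rho f(y_3-S)>f(S-y_6),\qquad y_3,\ldots,y_6>0.
\end{equation}

\emph{Step 4: Verify Condition 2.} Replace each of the $N+1$ infinite
durations by a finite one after which the trajectory of Step~3 is within
$\varepsilon$ of its limit. Keep the other durations unchanged. Since
the flow does not increase distances, the final state changes by at most
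$(N+1)\varepsilon$. Thus~\eqref{eq:win} still holds for small
$\varepsilon$.

Now apply $\Hc_5$ for a short time, and let $T$ be the total duration.
By~\eqref{eq:win}, $y_2$ increases strictly in this last stage. Hence
$y_i(T)>y_i(0)$ for all $i\ge2$. Moreover, $y_2\ge S$ throughout, so
\[
\ell(t)\le(1+\rho)f(Y)<D/K.
\]
Condition~2 holds, and Theorem~\ref{th:tool} completes the proof.
\end{IEEEproof}

\begin{corollary}
Let $f$ be a coupling. A single gain is sufficient for $f$ on all unit
families with seven agents if and only if $f$ is linear.
\end{corollary}
\begin{IEEEproof}
If $f(s)=cs$, any $\beta>\gamma/c$ is sufficient. The converse is
Theorem~\ref{th:rigid}.
\end{IEEEproof}

\begin{remark}
The coupling in Theorem~\ref{th:rigid} may be smooth, satisfy
$f(s)\ge s$ for $s\ge0$, equal the identity outside a bounded set, and
have a derivative uniformly as close to $1$ as desired. The family and
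the initial state depend on $f$ and $K$. The theorem excludes a uniform
factor between the two gains. It does not assert that all gains fail on
one family.
\end{remark}

We next consider finite-time couplings. If $f(s)\le Cs$ for small $s>0$
and $\phi=0$, a single follower that starts away from the leader never
reaches it. Hence finite-time consensus requires
\begin{equation}\label{eq:steep}
\limsup_{s\to0^+}f(s)/s=\infty.
\end{equation}
Under this condition there is a smaller example.

\begin{theorem}\label{th:four}
If the coupling $f$ satisfies~\eqref{eq:steep}, then the conclusion of
Theorem~\ref{th:rigid} holds with two graphs on four agents, with all
nonzero weights at least $1$, and with initial states in $[0,1]$.
\end{theorem}
\begin{IEEEproof}
Let $F=f(1)$. Choose $\eta\in(0,1/2)$ with $f(2\eta)<1/(4K)$, and put
$\tau=\eta/F$. By~\eqref{eq:steep}, there is $\varepsilon\in(0,1)$ with
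$f(\varepsilon)/\varepsilon>16KF/\tau$. Put
$\delta=f(\varepsilon)/(4F)\le1/4$. Choose $W$ so large that
$\tau'=2\eta/(Wf(\eta))$ satisfies $4F\tau'<\tau/(4K)$. We apply
Theorem~\ref{th:tool} with $c_2=1/\delta$, $c_3=1$, and
\begin{align*}
\Hc_1&:\ a_{21}=a_{30}=1,\\
\Hc_2&:\ a_{21}=W(1-\delta),\quad a_{20}=W\delta,\quad a_{31}=W.
\end{align*}

\emph{Step 1: Verify Condition 1.} Let $w_3(0)=1$, with $\dot w_3=-w_3$
under $\Hc_1$ and $\dot w_3=W(1-w_3)$ under $\Hc_2$. Then
$w=(0,1,1-\delta w_3,w_3)$ satisfies $\dot w=-\Lc_{\Hc}w$ under both
graphs, and $c_2(1-w_2)+c_3(1-w_3)=1$.

\emph{Step 2: Verify Condition 2.} Let $D=1$ and $d_i=1-y_i$. Start with
$d_2=\varepsilon$ and $d_3=\eta$. Apply $\Hc_1$ for time $\tau$ and then
$\Hc_2$ for time $\tau'$, so that $T=\tau+\tau'$.

In the first stage, $\dot d_2=-f(d_2)$ and $\dot d_3\le F$. Hence
$d_2(\tau)<\varepsilon$, $\int_0^\tau f(d_2)\,dt\le\varepsilon$, and
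$d_3\le2\eta$. In the second stage,
\[
\dot d_2\le W[\delta F-(1-\delta)f(d_2)].
\]
The right-hand side is negative at $d_2=\varepsilon$, so $d_2$ stays
below $\varepsilon$. Also $\dot d_3=-Wf(d_3)$, so $d_3(T)<\eta$ by the
choice of $\tau'$. Finally,
\[
\int_0^T\ell\,dt\le\frac{\varepsilon}{\delta}+4F\tau'+Tf(2\eta)
<\frac{3T}{4K}.
\]
Thus Condition~2 holds. For large $R$, all nonzero weights of $\Gc_1$
and $\Gc_2$ are at least $1$.
\end{IEEEproof}

\begin{corollary}\label{co:harm}
Let $0<\alpha<1$, and let $\beta>\gamma$ be arbitrarily large. There are
two graphs on four agents, each having a leader, such
that~\eqref{eq:sys} with~\eqref{eq:f2} has the following properties. For
$b=0$, consensus is reached exponentially for every $\phi$ and every
switching signal. For $\phi=\gamma|r|$ and one periodic signal,
consensus fails from some initial state for \emph{every} $b>0$.
\end{corollary}
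\begin{IEEEproof}
Apply Theorem~\ref{th:four} with $b=1$ and $K=\beta/\gamma$. If $r$ is
the resulting solution, then $b^{1/(1-\alpha)}r$ is a solution for the
coefficient $b$.
\end{IEEEproof}

\begin{remark}
Corollary~\ref{co:harm} disproves the principle that the fractional
power is harmless. In addition, the consensus theorem in the arXiv
version of~\cite{CR} asserts that~\eqref{eq:f1} has a sufficient gain
depending only on $\gamma$, $n$, and a lower bound on the nonzero
weights. By Theorem~\ref{th:four}, this cannot hold as stated. No result
of~\cite{CR} is used in our proofs.
\end{remark}

\section{The Gain Cost Under a Directed Fixed Interaction Graph}
\label{sec:fix}

Under a fixed graph with a leader, it is well known that $\beta$ is
sufficient for the linear algorithm exactly when $\beta>\gamma/\lambda$.
Necessity follows by taking $\phi=\gamma r$. For sufficiency, if $v>0$
and $\Mc v\ge\mu v$, then $Ce^{(\gamma-\beta\mu)t}v$, extended by
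$v_0=0$, is an upper solution for every $C>0$. The vector
$v=(\Mc-\mu I)^{-1}\mathbf 1$ has these properties for any $\mu<\lambda$.

We say that a coupling has \emph{type $\alpha$}, where $0<\alpha<1$, if
on $(0,\infty)$
\begin{itemize}
\item[(i)] $f(s)/s$ is nonincreasing and tends to $1$ as $s\to\infty$;
\item[(ii)] $f(s)/s^\alpha$ is nondecreasing and tends to some $b>0$ as
$s\to0$.
\end{itemize}
Both~\eqref{eq:f1} and~\eqref{eq:f2} have type $\alpha$. On
$[0,\infty)$, such a coupling is strictly increasing and subadditive,
and $f(s)\ge\max\{s,bs^\alpha\}$. Throughout this section, $f$ has type
$\alpha$, $n\ge3$, and
\[
\Gamma=2^{(1-\alpha)(n-3)}.
\]
We need two lemmas. The first rearranges the gaps between the states so
that the nonlinear coupling can be compared with the linear one.

\begin{lemma}\label{lem:order}
Let $x\in\re^n$ with $x\ge0$ and $x_0=0$. There is $z\in\re^n$ such that
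$z_i\ge f(x_i)$ for all $i$, and $z_i=0$ when $x_i=0$. Moreover, for each
$i$ with $x_i>0$, there is $c_i\in[1,2^n]$ such that
\[
c_if(x_i)\le\Gamma z_i,\qquad
z_i-z_j\le c_if(x_i-x_j)\ \text{ for all }j.
\]
\end{lemma}
\begin{IEEEproof}
Let $0=s_0<\cdots<s_m$ be the distinct entries of $x$, so that
$m\le n-1$. Set $\zeta_0=0$, $\omega_0=1$, and, for $k\ge1$,
\begin{align*}
\zeta_k&=\zeta_{k-1}+\omega_{k-1}f(s_k-s_{k-1}),\\
\omega_k&=\max_{0\le l<k}\frac{\zeta_k-\zeta_l}{f(s_k-s_l)}.
\end{align*}
When $x_i=s_k$, let $z_i=\zeta_k$ and $c_i=\omega_k$. Taking $l=k-1$
shows that $\omega_k$ is nondecreasing. By subadditivity,
\begin{equation}\label{eq:up}
\zeta_l-\zeta_k\ge\omega_kf(s_l-s_k),\qquad l\ge k.
\end{equation}
Together with the definition of $\omega_k$, this proves
$z_i-z_j\le c_if(x_i-x_j)$. With $k=0$, it proves $z_i\ge f(x_i)$.

Let $\chi=1/(1-\alpha)$. If positive numbers $t_j$ have sum $t$, then
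$f(t_j)\le(t_j/t)^\alpha f(t)$ by (ii). H\"older's inequality therefore
gives, for $u_j\ge0$,
\begin{equation}\label{eq:holder}
\sum_ju_jf(t_j)\le\Big(\sum_ju_j^\chi\Big)^{1/\chi}f(t).
\end{equation}
It follows that $\omega_k^\chi\le\sum_{j<k}\omega_j^\chi$, and hence
$\omega_k\le2^n$.

It remains to prove $\omega_kf(s_k)\le\Gamma\zeta_k$ for $k\ge1$. Let $p$
be the largest index in $\{1,\ldots,k\}$ with $\zeta_p=\omega_pf(s_p)$.
The index $1$ has this property, so $p$ exists. By~\eqref{eq:up} and
subadditivity, $\zeta_k\ge\omega_pf(s_k)$. It thus suffices to show that
$\omega_k\le\Gamma\omega_p$, which is clear if $k=p$.

For $p<h\le k$, the maximum defining $\omega_h$ is attained at some
$l\ge1$, by the choice of $p$. If $p=1$, then~\eqref{eq:holder} gives
$\omega_h^\chi\le\sum_{j=1}^{h-1}\omega_j^\chi$. By induction,
$\omega_k^\chi\le2^{k-2}\omega_1^\chi$. If $p\ge2$, we also use
$\zeta_p-\zeta_l\le\omega_pf(s_p-s_l)$ when $l<p$, and obtain
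\[
\omega_h^\chi\le\omega_p^\chi+\sum_{j=p}^{h-1}\omega_j^\chi.
\]
By induction, $\omega_k^\chi\le2^{k-p}\omega_p^\chi$. In both cases,
$(\omega_k/\omega_p)^\chi\le2^{k-2}\le2^{n-3}=\Gamma^\chi$.
\end{IEEEproof}

\begin{lemma}\label{lem:est}
Fix a graph with a leader and let $0\le\mu<\lambda/\Gamma$. There is
$C>0$ with the following property. If $x\ge0$, $x_0=0$, $\nu\ge0$, and
$(\Lc^fx)_i\le\mu x_i+\nu$ whenever $x_i>0$, then $f(x_i)\le C\nu$ for
all $i$.
\end{lemma}
\begin{IEEEproof}
Take $z$ from Lemma~\ref{lem:order}. If $x_i>0$, then
\[
(\Lc z)_i\le c_i(\Lc^fx)_i\le c_i\mu f(x_i)+c_i\nu
\le\Gamma\mu z_i+2^n\nu.
\]
If $x_i=0$, then $(\Lc z)_i\le0$. After removing the entry $z_0=0$, we
have $(\Mc-\Gamma\mu I)z\le2^n\nu\mathbf 1$. Multiply by
$(\Mc-\Gamma\mu I)^{-1}\ge0$ and use $f(x_i)\le z_i$.
\end{IEEEproof}

\begin{theorem}\label{th:fixed}
Let $f$ have type $\alpha$, and let $n\ge3$.
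\begin{itemize}
\item[1.] Under every fixed graph with a leader, if
\[
\beta>2^{(1-\alpha)(n-3)}\,\gamma/\lambda,
\]
then~\eqref{eq:sys} reaches consensus in finite time for every $\phi$ and
every initial state.
\item[2.] For every $0<\Gamma'<2^{(1-\alpha)(n-3)}$, there is a graph on
$n$ agents with a leader for which $\beta=\Gamma'\gamma/\lambda$ is not
sufficient.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For the first statement, take $C$ from Lemma~\ref{lem:est} with
$\mu=\gamma/\beta$, and let $E(t)=\max_i|\tilde r_i(t)|$.

\emph{Step 1: Prove that $E$ is bounded.} Fix $t_0<t_1$, write
$E_0=E(t_0)$, and let $v\ge0$ satisfy $v(t_1-t_0)\le E_0$. Define
\[
x_i=\max_{t\in[t_0,t_1]}\big(\tilde r_i(t)-E_0+v(t-t_0)\big)^+.
\]
Then $x_0=0$. If $x_i>0$, the maximum is attained at some $t>t_0$. At
that time $\dot{\tilde r}_i\ge-v$, $0<\tilde r_i\le x_i+E_0$, and
$\tilde r_i-\tilde r_j\ge x_i-x_j$ for all $j$. Since $\tilde r$ is a
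lower solution,
\[
\beta(\Lc^fx)_i\le\gamma x_i+\gamma E_0+v.
\]
Applying Lemma~\ref{lem:est}, and repeating the argument for
$-\tilde r$, gives
\begin{equation}\label{eq:E}
E(t_1)\le E_0-v(t_1-t_0)
+f^{-1}\Big(\frac{C(\gamma E_0+v)}{\beta}\Big).
\end{equation}
With $v=0$, this shows that $E$ is bounded, and that $E$ remains zero
once it is zero.

\emph{Step 2: Prove that $E\to0$.} Now let
$x_i=(\limsup_{t\to\infty}\tilde r_i(t))^+$. By the fluctuation
lemma~\cite{HHG}, a bounded $C^1$ function has a sequence of times
tending to infinity along which it tends to its upper limit and its
derivative tends to zero. Passing to the limit along such a sequence
gives $\beta(\Lc^fx)_i\le\gamma x_i$ whenever $x_i>0$.
Lemma~\ref{lem:est} with $\nu=0$ yields $x=0$. The same applies to
$-\tilde r$.

\emph{Step 3: Prove that $E$ vanishes in finite time.} Let
$c=\beta b2^{-\alpha}/(2C)$ and $v=cE_0^\alpha$. For all sufficiently
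small $E_0>0$, we have $\gamma E_0\le v$, and hence
\[
C(\gamma E_0+v)/\beta\le b(E_0/2)^\alpha\le f(E_0/2).
\]
By~\eqref{eq:E}, $E(t_0+E_0^{1-\alpha}/c)\le E_0/2$. By Step~2, this
estimate eventually applies, and it can then be iterated. The durations
are bounded by a geometric sequence, so $E$ reaches zero in finite time.

\emph{Step 4: Prove the second statement.} Let $N=n-1$ and
$\sigma=2^{3-n}$. For $R,W>0$, consider the graph with
\begin{gather*}
a_{1N}=1,\qquad a_{N,N-1}=RW,\qquad a_{N0}=R,\\
a_{i,i-1}=a_{iN}=R,\quad 2\le i\le N-1.
\end{gather*}
For $d>0$, define $x_0=0$, $x_N=f^{-1}(Wf(\sigma d))$, and
\[
x_i=x_N+2^{1-i}d,\qquad 1\le i\le N-1.
\]
Each agent $2\le i\le N-1$ lies midway between its two neighbors, and
$x_{N-1}-x_N=\sigma d$. Hence $(\Lc^fx)_i=0$ for $i\ne1$, while
$(\Lc^fx)_1=f(d)$. If $\beta\le\gamma x_1/f(d)$, the constant function
$x$ is a lower solution. By Lemma~\ref{lem:cmp}, consensus then fails for
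$\phi=\gamma|r|$ and $r(0)=x$.

It remains to compute $\lambda$. Let $\Mc_1$ be the matrix $\Mc$ for
$R=1$. The same profile, formed with $f(s)=s$ and $d=1$, shows that
$(\Mc_1^{-1})_{11}=1+W\sigma$. As $R\to\infty$,
\[
\Mc^{-1}=\Mc_1^{-1}\operatorname{diag}(1,R^{-1},\ldots,R^{-1})
\]
tends to a matrix whose only nonzero column is the first column of
$\Mc_1^{-1}$. Therefore $1/\lambda\to1+W\sigma$. By (i) and (ii),
\[
\lim_{d\to0}\lim_{W\to\infty}\lim_{R\to\infty}\frac{\lambda x_1}{f(d)}
=\lim_{d\to0}\frac{f(\sigma d)}{\sigma f(d)}
=\sigma^{\alpha-1}=\Gamma.
\]
We can thus choose $d$, $W$, and $R$ with $\lambda x_1/f(d)>\Gamma'$,
which completes the proof.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:fixed} gives a design rule for fixed graphs with a
leader. With three agents, finite-time convergence costs no additional
gain. With $n$ agents and $\alpha\ge1-1/n$, twice the linear threshold is
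enough, whatever the weights are. By Theorem~\ref{th:four}, no choice of
$\alpha\in(0,1)$ gives such a rule under switching.
\end{remark}

\section{Numerical Example}\label{sec:ex}

We illustrate Theorem~\ref{th:fixed} with an example that can be checked
by hand. Consider four agents with $a_{13}=1$,
$a_{21}=a_{23}=a_{30}=20$, and $a_{32}=400$. The vector
$v=(12,\,11.525,\,11)$ satisfies $\Mc v=(1,1,10)\ge v/12$. Hence
$\lambda\ge1/12$, and every $\beta>12\gamma$ is sufficient for the linear
algorithm.

Now use~\eqref{eq:f1} with $\alpha=1/2$, which is at least as strong as
the linear coupling at every distance. For $x=(0,\,1.005,\,1.0025,\,1)$,
we have $\Lc^fx=(0,\sqrt{0.005},0,0)$. Since $14\sqrt{0.005}<1$, this
vector is a lower solution for every $\beta\le14\gamma$, and these gains
are not sufficient. On the other hand, $12\sqrt2<17$, so every
$\beta\ge17\gamma$ guarantees finite-time consensus.

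\section{Conclusion}\label{sec:con}

We compared the gains required by linear and nonlinear consensus
algorithms for scalar agents with unknown Lipschitz dynamics and a
leader. Under directed switching with unrestricted weights and dwell
times, the ratio is unbounded for every nonlinear coupling in our class
with seven agents, and for every finite-time coupling with four. Under a
fixed graph with $n\ge3$, its worst-case value for couplings of type
$\alpha$ is exactly $2^{(1-\alpha)(n-3)}$. We have not determined whether
the numbers seven and four are minimal, or the corresponding factor for
fixed graphs without a leader.

\end{document}
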